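# Exact vs. Approximate Symmetry: An Infinite Gap in the Horizon of Dynamics Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned dynamical model is never exact, and its errors accumulate when it is iterated. Equivariant architectures and data augmentation are usually compared by the size of these errors. We show that the symmetry of the errors can decide whether they accumulate at all. We construct a smooth map on a six-dimensional ball, with a symmetry group of order 24, one of whose coordinates is an aperiodic signal. Every sufficiently accurate equivariant model reproduces this signal at every future time step. Hence $N$ noisy samples give a forecast error of order $N^{-1/2}$, uniformly over an infinite horizon. For the same system, random augmentation and approximately equivariant regression lose the trajectory after polylogarithmically many steps. If the symmetry is only known to hold approximately, so does every learning algorithm. With larger finite groups, the signal can follow the output of any counter machine.

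## 1 Introduction

A known symmetry can be built into a model or encouraged by training on transformed data. Wang, Walters and Yu (2022a) compared the two approaches for non-stationary, non-mixing deterministic dynamics, together with approximately equivariant models (Wang et al., 2022b). They compare upper bounds on the one-step error, each containing a discrepancy term that need not vanish, and they leave lower bounds open.

Sharper analyses mostly find the two approaches similar. Augmentation reduces variance (Chen et al., 2020). A few random transformations attain minimax rates (Tahmasebi et al., 2026), and full augmentation matches weight sharing in multi-index models (Waber et al., 2026). For dynamics, Tahmasebi and Weber (2026) determine the trajectory length needed to identify an equivariant system. Closest to our question, Klintebäck et al. (2026) show that random augmentation leaves a symmetry error with square-root decay, and they argue that such errors spoil conservation laws.

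We ask whether exact symmetry can change **how far ahead** an inexact model can predict. An attracting periodic orbit can be predicted forever, because an integer period survives small errors. The usual aperiodic motions cannot: chaos amplifies errors, and a wrong frequency makes the phase drift.

Earlier robustness results do not overcome this obstacle. Symmetry makes heteroclinic cycles persistent (Guckenheimer and Holmes, 1988), and heteroclinic networks can run finite automata (Ashwin and Postlethwaite, 2018). What persists there is the order of events, while their times depend on the model. Simulations of Turing machines that tolerate a fixed error at every step use an unbounded state space (Graça et al., 2008; Graça and Zhong, 2023). The compact construction of Cotler and Rezchikov (2024) tolerates errors in the state, with the map held fixed.

We show that a finite symmetry group can protect the exact timing of an aperiodic signal on a compact state space. Our contributions are as follows.

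- We construct symmetric systems whose aperiodic output is reproduced, step for step and forever, by every nearby equivariant map. We know of no earlier example on a compact state space.
- We prove that almost every small symmetry-breaking bias destroys the forecast, and we bound the measure of the exceptions.
- We deduce an infinite horizon for equivariant regression and polylogarithmic horizons for random augmentation and approximate equivariance. We also give a lower bound that holds for all algorithms.

## 2 Background

### 2.1 Forecasting Deterministic Time Series

Let $K\subset\mathbb R^d$ be a closed ball and $F:K\to K$ a map. One coordinate $y$ is the *signal*. A model $f$ forecasts from a state $x$ by iteration.

**Definition 2.1 (Rollout Risk).** The risk of $f$ at horizon $H$ is

$$
R_H(f,x)=\max_{1\le t\le H}|y(f^tx)-y(F^tx)|+\frac1H\sum_{t=1}^H|f^tx-F^tx|.
$$

It is infinite if the forecast leaves $K$.

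Thus the signal must be right at every step, and the full state must be right on average. Time may not be reparametrized.

Suppose a $\pm1$ signal survives *arbitrary* small errors at each step. Rounding every state to a fixed finite grid shows that the signal is eventually periodic; compare Asarin and Bouajjani (2001). So a bound on the size of the one-step error cannot by itself give an infinite horizon for an aperiodic signal.

We generate signals with the following device.

**Definition 2.2 (Counter Machine).** An $r$-counter machine has a finite state set $Q$, increments $d_j:Q\to\{-1,0,1\}$, and an output map $\omega:Q\to\{\pm1\}$. Its counters start at zero and obey $c_{j,k+1}=c_{j,k}+d_j(q_k)$. We require them to stay nonnegative. The state $q_{k+1}$ is determined by $q_k$ and by which of $c_{1,k},\dots,c_{r,k}$ vanish. The output is $\omega_k=\omega(q_k)$.

With $r=0$ one can produce $\omega_k=(-1)^k$. Two counters can simulate any Turing machine (Minsky, 1967).

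### 2.2 Equivariance and Equivariance Error

Let a finite group $G$ act orthogonally on $\mathbb R^d$. It acts on maps by $(g\cdot f)(x)=gf(g^{-1}x)$, and $\Pi f$ denotes the average of $g\cdot f$ over $G$.

**Definition 2.3 (Equivariance Error).** Following Wang et al. (2022a), set $\|f\|_{EE}=\sup_{x,g}|f(gx)-gf(x)|$. The map $f$ is *equivariant* if this is zero.

We use the symmetry group $D_6$ of the hexagon, which has order 12. Its action on $(v,w)\in\mathbb C\times\mathbb R$ is generated by

$$
(v,w)\mapsto(e^{i\pi/3}v,-w),\qquad (v,w)\mapsto(\bar v,-w).
$$

Our group is $G=D_6^{r+1}\times\mathbb Z_2$. Each copy of $D_6$ acts on its own pair $(v_j,w_j)$, and $\mathbb Z_2$ changes the sign of $y$. All other coordinates are fixed.

## 3 Exact vs. Approximate Symmetry

We define three estimators, state two deterministic theorems, and apply the theorems to the estimators. The constants $c,C>0$ may depend on the system and the model space. All proofs are in the Appendix.

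### 3.1 Empirical Risk Minimizers

The learner receives $N$ independent transitions $(X_i,Y_i)$. Here $X_i$ is uniform on $K$, and $Y_i=F(X_i)+\xi_i$ with independent standard Gaussian noise. Let $\Theta$ be any finite-dimensional space of $C^3$ maps that is closed under $G$ and contains $F$ and the constant maps. Write $\widehat L(f)=N^{-1}\sum_i|f(X_i)-Y_i|^2$.

- **Data augmentation.** For independent uniform $g_{ij}\in G$, the estimator $\hat f_G$ minimizes $\sum_{i\le N}\sum_{j\le J}|f(g_{ij}X_i)-g_{ij}Y_i|^2$ over $\Theta$.
- **Equivariant model.** The estimator $\hat f_E$ minimizes $\widehat L$ over $\Pi\Theta$.
- **Approximately equivariant model.** For $\Lambda\ge0$, the estimator $\hat f_{AE}$ minimizes $\widehat L(f)+\Lambda\|f-\Pi f\|_{L^2}^2$ over $\Theta$.

### 3.2 Forecast Horizons for Aperiodic Dynamics

**Theorem 3.1 (Infinite Horizon).** For every $r$-counter machine there are an integer $P$, a ball $K\subset\mathbb R^{5r+6}$, a smooth equivariant map $F:K\to\operatorname{int}K$, a nonempty open set $U\subset K$, and $\varepsilon_0>0$ with the following property.

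If $f$ is equivariant and $\varepsilon=\|f-F\|_{C^3(K)}\le\varepsilon_0$, then for every $x\in U$,

$$
\left|y(f^tx)-\omega_{\lfloor\sqrt{t/P}\rfloor}\right|\le\varepsilon
\qquad\text{for all }t\ge1.
$$

Moreover, $R_H(f,x)\le C(\varepsilon+H^{-1/2})$ for all $H\ge1$.

We call the case $r=0$, $\omega_k=(-1)^k$ the *chirp system*. It has dimension six, a group of order 24, and the signal $(-1)^{\lfloor\sqrt{t/P}\rfloor}$. A machine that doubles a counter between sign changes gives a signal whose running mean has no limit.

The theorem places no restriction on the architecture. By $C^3$ approximation and averaging, the neighborhood contains polynomial maps and group-averaged tanh networks.

The mechanism is as follows. A vector $v$ makes a tiny angle $2^{-S}$ with a mirror axis. Symmetry forces the linear part of every model to act on $v$ as a real scalar, so the angle is preserved while $v$ is small. The term $\operatorname{Im}v^3$ copies this angle into the amplitude of $w$. Then $w$ grows while $v$ shrinks, after which $v$ grows back. The excursion takes about $3S$ steps.

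An inexact model gets this duration wrong by $O(\varepsilon S)$ steps, which is unbounded. However, it makes the *same* error in consecutive excursions, up to a bounded amount. A periodic clock detects the bounded remainder and feeds it back into the angle. This is the principle of a phase-locked loop (Gardner, 2005), with symmetry supplying a memory that does not leak. Each model finds its own values of $S$, and all models switch at the same times.

The next theorem assumes no symmetry. For $\beta\in\mathbb C$, let $f+\beta$ denote $f$ with the constant $\beta$ added to its $v$-component.

**Theorem 3.2 (Broken Symmetry).** Let $F$ be the chirp system and $f:K\to\mathbb R^6$ any $C^1$ map. The set of $\beta\in\mathbb C$ for which

$$
\|f+\beta-F\|_{C^1}\le\varepsilon_0
\quad\text{and}\quad
R_H(f+\beta,x)\le10^{-4}\ \text{ for some }x\in U
$$

has area at most $Ce^{-c\sqrt H}$.

It is classical that noise and broken symmetry disrupt heteroclinic passages (Stone and Holmes, 1990; Sandstede and Scheel, 1995). We need a bound that is uniform in $f$ and $x$, since the other parameters of a learned model might compensate for its bias.

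### 3.3 Effect of Symmetry on Learning

**Corollary 3.3 (Data Augmentation).** For the chirp system and all $N,J,H$,

$$
\Pr\big[R_H(\hat f_G,x)\le10^{-4}\text{ for some }x\in U\big]
\le \frac CN+CNJe^{-c\sqrt H}.
$$

So at any horizon beyond $C\log^2(NJ)$, with high probability the forecast fails from every state in $U$.

**Corollary 3.4 (Equivariant Models).** For every system in Theorem 3.1 and $N\ge C\log(2/\delta)$, with probability at least $1-\delta$,

$$
\sup_{x\in U}\ \sup_{t\ge1}|y(\hat f_E^{\,t}x)-y(F^tx)|
\le C\sqrt{\frac{\log(2/\delta)}N}.
$$

On the same event, $R_H(\hat f_E,x)\le C\sqrt{\log(2/\delta)/N}+CH^{-1/2}$ for all $H$ and all $x\in U$.

This bound needs no discrepancy term and no mixing assumption. All three estimators have one-step error $O(N^{-1/2})$, so a comparison of one-step rates misses the gap.

Augmenting with *every* element of $G$ in the linear space $\Theta$ returns $\hat f_E$ whenever the minimizer is unique. What matters is whether the learned map is exactly symmetric.

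**Corollary 3.5 (Approximate Equivariance).** Let $F$ be the chirp system.

1. Corollary 3.3 holds for $\hat f_{AE}$ with $(1+\Lambda)^2$ in place of $J$.
2. For $\eta\in(0,1)$ and $N\ge2$, there is a smooth system $F'$ with $\|F'\|_{EE}\le\eta$ and $\|F'-F\|_{C^3}\le\eta$ such that the following holds. For every forecasting algorithm and every $x\in U$, under at least one of $F,F'$, with probability at least $1/2-C/N$, the signal forecast errs by more than $0.05$ at some time $t\le C\log^2(N/\eta)$.

Part 2 also holds for noiseless data. With probability at least $1-C/N$, the two maps agree on the fully augmented training set, so the fully augmented loss cannot distinguish them.

## 4 Conclusion

Exact finite symmetry can turn a polylogarithmic forecast horizon into an infinite one. This separates the approaches compared by Wang et al. (2022a) in their actual forecasting error.

The result has limits. The systems are designed for the purpose, and both $\varepsilon_0$ and $U$ are very small. The positive theorem assumes smooth models, exact arithmetic and no process noise. The lower bounds concern the chirp system, and we do not prove that every system without symmetry has a finite horizon for aperiodic signals. That question remains open, as does the classification of the groups that permit an infinite horizon.

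## A Appendix

We first fix a large absolute integer $M$, then the machine, and finally $\varepsilon_0$. Constants in $O(\cdot)$ may depend on $M$ and the machine, but not on time or on $f$. Constants in $O_*(\cdot)$ are absolute. In particular, an $O(\varepsilon)$ term is $O_*(1)$. Logarithms have base two.

### A.1 The Map

Number the states $Q=\{0,\dots,|Q|-1\}$, with $q_0=0$. Put $P=|Q|M$ and $\lambda=2^{-1/P}$. Fix three smooth functions:

- $h:\mathbb R\to[0,1]$ is even, equals $0$ on $[0,0.2]$, and equals $1$ on $[0.3,\infty)$.
- $\phi$ is odd and nondecreasing, with $\phi(z)=2z$ on $[0,0.4]$ and $\phi=1$ on $[0.6,\infty)$.
- $\psi$ is odd and $\pi/3$-periodic, with $\psi(\alpha)=\alpha$ for $|\alpha|\le0.1$.

The state consists of a clock $s$, the signal $y$, and *modules* $(v_j,w_j,b_j,e_j)$ for $j=0,\dots,r$. Here $e_0$ is the constant zero and is not a coordinate. Write $v_j=\rho_je^{i\alpha_j}$, and set $d_0=0$ and $c_{0,k}=0$.

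Suppose $s$ is within $1/4$ of $n\in\{0,\dots,P-1\}$. Let $\sigma=1$ if $M$ divides $n+1$, and $\sigma=0$ otherwise. Let $q=\lfloor(n+1)/M\rfloor\bmod|Q|$, and define

$$
u_j=h(b_j)\rho_j,\qquad \tau_j=\sigma h(u_j),\qquad
\kappa_j=2^{-[h(u_j)+\tau_j(P(2-d_j(q))-M/2)]/3}.
$$

We say that module $j$ *ticks* when $\tau_j=1$. Let $q^+$ be the machine's successor of $q$, reading $\tau_j=1$ as "counter $j$ is zero". Let $o\in\{0,1\}$ indicate that this transition changes the output. Extend $q^+$ and $o$ multilinearly in $\tau_1,\dots,\tau_r$. Set

$$
\begin{aligned}
V_j&=\big[(1-h(b_j))\rho_j/4+h(b_j)\phi(\rho_j)\big]\,
e^{i[\alpha_j+(\kappa_j-1)\psi(\alpha_j)]},\\
W_j&=\kappa_j\big[(1-h(b_j))\phi(w_j)+h(b_j)(w_j/4+\operatorname{Im}v_j^3)\big].
\end{aligned}
$$

The map $F$ is given by

$$
\begin{aligned}
(v_j,w_j)^+&=h(e_j)\lambda(v_j,w_j)+(1-h(e_j))(V_j,W_j),\\
b_j^+&=(1-\tau_j)\big[1-(1-h(b_j))(1-h(w_j))\big],\\
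e_j^+&=(1-\tau_0)\big[1-(1-h(e_j))(1-\tau_j)\big]\qquad(j\ge1),\\
s^+&=(1-\tau_0)\big((n+1)\bmod P\big)+\tau_0Mq^+,\\
y^+&=\big[1-o\sigma\big(h(2u_0)+h(u_0/2)\big)\big]\phi(y).
\end{aligned}
$$

These formulas are equivariant. They are smooth at $v_j=0$, because near that point all gates involving $u_j$ vanish and $V_j$ is linear in $v_j$.

Multiply the formulas by a smooth, invariant, compactly supported cutoff, and extend by zero. Choose the cutoff to be one whenever $|s-n|\le1/8$ and all other coordinates have modulus at most two. Let $K$ be a centered ball containing the support and the range in its interior.

A module has three *modes*. When $v$ and $w$ are small, their nominal factors are as follows.

| Mode | $(b,e)$ | Factor of $v$ | Factor of $w$ |
|---|---|---|---|
| Idle | $(0,1)$ | $\lambda$ | $\lambda$ |
| First leg | $(0,0)$ | $1/4$ | $2$ |
| Second leg | $(1,0)$ | $2$ | $1/4$, with forcing $\operatorname{Im}v^3$ |

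A module is *reset at level $S$* if

$$
\alpha=2^{-S},\qquad S\ge M/10,\qquad 0.9<\rho<1.1,\qquad 1<w/\alpha<10.
$$

Let $U$ consist of the states in which every module is reset at a level within $1$ of $(P-M/2)/3$, and $s,b_j,e_j,y-\omega_0$ have modulus less than $0.01$. We take all these inequalities to be strict.

### A.2 Equivariant Perturbations

**Lemma A.1.** Let $p$ be equivariant with $\|p\|_{C^3}\le\varepsilon$, and fix a module. There are real functions $a,\tilde a$, even in $y$, with size and Lipschitz constant $O(\varepsilon)$, such that for $|\alpha|\le0.1$,

$$
p_v/v=a+O(\varepsilon\rho),\qquad
\operatorname{Im}(p_v/v)=O\big(\varepsilon\rho(|\alpha|+|w|)\big),\qquad
p_w=\tilde aw+O(\varepsilon\rho^3|\alpha|).
$$

*Proof.* Hold the other coordinates fixed. The subgroup of $D_6$ that fixes $w$ contains the rotation by $2\pi/3$ and a reflection. Hence $p_v(0,w)=0$, and its derivative in $v$ at zero is a real scalar $a$.

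By Taylor's theorem, the remainder $R=p_v-av$ satisfies

$$
R=O(\varepsilon\rho^2),\qquad D_vR=O(\varepsilon\rho),\qquad
R(v,w)-R(v,0)=O(\varepsilon\rho^2|w|).
$$

The map $R(\cdot,0)$ commutes with conjugation, so it is real on the real axis. Therefore $\operatorname{Im}R(v,0)=O(\varepsilon\rho^2|\alpha|)$. The first two estimates follow.

By reflection symmetry, $p_w(\cdot,0)$ vanishes on the three lines $\operatorname{Im}v^3=0$. Its quadratic Taylor polynomial at zero therefore vanishes, and its gradient is $O(\varepsilon\rho^2)$. Integrating from the real axis gives $p_w(v,0)=O(\varepsilon\rho^3|\alpha|)$. Take $\tilde a=\int_0^1\partial_wp_w(v,\zeta w)\,d\zeta$. The $\mathbb Z_2$ symmetry makes $a$ and $\tilde a$ even in $y$. ∎

Apply the lemma to $p=f-F$. In each mode, and in the transition between the two legs, the angle under $f$ satisfies

$$
\alpha^+=\kappa\alpha+O\big(\varepsilon\rho(|\alpha|+|w|)\big). \tag{1}
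$$

Indeed, the term $av$ does not change the angle when $\kappa=1$, and $\kappa\ne1$ implies $\rho>0.2$.

### A.3 Proof of Theorem 3.1

*Round $k$* consists of the times from $Pk^2$ to $P(k+1)^2-1$. We measure time from the start of the current round and put

$$
\ell_j=P(2k+1-c_{j,k}),\qquad I_j=Pc_{j,k-1},
$$

with $I_j=0$ in round zero. The round has length $\ell_0$. Since $c_{j,k}\le k$,

$$
\ell_0/2\le\ell_j-M/2\le\ell_0,\qquad I_j/P\le\ell_0/M. \tag{2}
$$

The orbit is *on schedule* if, whenever $\sigma=1$, we have $u_j\ge0.6$ for $t=\ell_j-1$ and $u_j\le0.1$ for all other $t$.

While this holds, the clock is near $(Mq_k+t)\bmod P$. Each tick therefore reads the correct state $q=q_k$. Module $j$ ticks together with module $0$ exactly when $c_{j,k}=0$, so the next state is also correct. Finally, $F$ sends $y$ exactly to the required sign. The first assertion of the theorem thus follows once we show that the orbit stays on schedule.

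All estimates below hold up to the first violation of the schedule. We will show that no violation occurs.

Suppose module $j$ is reset at time $-I_j$, at level $S_j$. Let $A_j$ be the first time $t\ge0$ with $w_j>0.2$. Let $B_j$ be the first later time with $\rho_j>0.2$. We omit the index $j$ in the next lemma.

**Lemma A.2 (One Excursion).**

1. The module is idle on $[-I,0)$, in the first leg on $[0,A]$, and in the second leg from $A+2$ until its tick.
2. Up to time $B$, we have $\alpha=2^{-S}(1+O(\varepsilon))$. The factors in the table hold with relative error $O(\varepsilon)$, for $w$ until $A$ and for $\rho$ until $B$. The one exception is step $A+1$, where the nominal factor of $\rho$ lies in $[1/4,2]$.
3. The sum of $\rho+w$ over $[-I,\ell]$ and the sum of $\rho^3\alpha/w$ over $[-I,A]$ are $O(1)$.
4. If $M/4\le\ell-B\le M$, the module is reset at time $\ell$, at level

$$
S^{\rm next}=S+\tfrac13(\ell^{\rm next}-M/2-B)+O_*(1). \tag{3}
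$$

*Proof.* Work first under the assumption that $\alpha$ stays within a factor of two of $2^{-S}$.

Initially $\rho^3/w=O_*(2^S)$ and $\rho w=O_*(2^{-S})$. By Lemma A.1 and induction, both quantities decrease geometrically until time $A$. Their nominal factors are $\lambda^2$ while idle, and $1/128$ and $1/2$ respectively in the first leg. Thus $\rho^3\alpha/w$ and $\rho w/\alpha$ have bounded sums, and $w$ remains positive.

We have $A\ge0.9S$ and $w(A+1)>0.3$. Hence $b(A+2)=1+O(\varepsilon)$, and $b$ stays there until the tick. Also $\rho(A+2)\le2^{-1.5S}$.

From $A+2$ until $B$, the radius $\rho$ grows by a factor $2+O(\varepsilon)$, and

$$
0<w(t)\le2(0.26)^{t-A-2}+O_*(\rho(t)^3\,2^{-S}).
$$

It follows that $\rho w/\alpha=O_*(0.55^{t-A}+\rho^4)$, which again has bounded sum. By (1), the total relative change in $\alpha$ is $O(\varepsilon)$. This justifies the working assumption. Since $B-A\ge1.4S$, we also have $w/\alpha=O_*(1)$ at time $B$.

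Within three further steps, $\rho=1+O(\varepsilon)$. A tick or a violation then occurs within $M$ steps. From time $B$ through the tick,

$$
\alpha^+=\kappa\alpha(1+O(\varepsilon)),\qquad
(w/\alpha)^+=\tfrac14(w/\alpha)+\rho^3\frac{\sin3\alpha}{\alpha}+O(\varepsilon).
$$

This completes parts 1–3. If the wait lasts at least $M/4$ steps, $w/\alpha$ ends close to $4$. The product of the factors $\kappa$ increases the level by

$$
\tfrac13(\ell-B)+\tfrac13(\ell^{\rm next}-\ell-M/2)+O_*(1),
$$

which proves part 4. ∎

The next lemma says that the accumulated model error is the same function of the switching times in every round.

**Lemma A.3 (Reproducible Errors).** Suppose that in the current round, and in the preceding one if there is one, all first legs end before any tick. Put $\Sigma=(I_i,A_i,\ell_i)_{i=0}^r$. Then

$$
A_j=S_j+I_j/P-\Psi_j(A_j;\Sigma)+O_*(1), \tag{4}
$$

$$
\log\rho_j(t)=t-3A_j-I_j/P+\Phi_j(t;\Sigma)+O_*(1)
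\qquad(A_j\le t\le B_j). \tag{5}
$$

The functions $\Phi_j,\Psi_j$ depend on $f$ but not on the round. They are $O(\varepsilon)$-Lipschitz in all arguments and have size $O(\varepsilon\ell_0)$.

*Proof.* The subspace where all $v_i$ and $w_i$ vanish is invariant under $f$. Fix a vector of modes $\mu$ and a sign of $y$. In this subspace, consider the $P$ boxes of radius $0.1$ around the corresponding integer states, one for each clock value.

The map $F$ sends each box to the center of the next. So $f$ maps each box into the next with Lipschitz constant $O(\varepsilon)$, and it has a unique periodic orbit $z_\mu$ through them. The orbits for the two signs of $y$ are mirror images.

Define $\mu(t)$ from $\Sigma$ as follows. Module $i$ is in the second leg before $-I_i$, idle on $[-I_i,0)$, in the first leg on $[0,A_i)$, in the second leg on $[A_i,\ell_i)$, and idle afterwards. Let $x_t$ be the orbit of $f$, and let $z_t$ be the point of $z_{\mu(t)}$ with the current clock value and sign.

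By Lemma A.2, all but $O(1)$ steps have the following properties: every $\rho_i,w_i$ is at most $0.1$, the actual modes equal $\mu(t)$, and $\mu(t+1)=\mu(t)$. At such steps,

$$
|x_{t+1}-z_{t+1}|\le O(\varepsilon)|x_t-z_t|+O\Big(\sum_i(\rho_i(t)+w_i(t))\Big).
$$

Summing from $-\max_iI_i$ through the current round gives

$$
\sum_t|x_t-z_t|=O(1). \tag{6}
$$

Let $m$ be the nominal factor of $\rho_j$. By Lemma A.1, the increment of $\log\rho_j$ is

$$
\log m+\log(1+a_j(z_t)/m)+O\big(\varepsilon\rho_j+\varepsilon|x_t-z_t|\big),
$$

apart from the two steps at the change of legs, which contribute $O_*(1)$.

Let $\bar a_j(\mu)=O(\varepsilon)$ be the average of $\log(1+a_j/m)$ over $z_\mu$. It does not depend on the sign of $y$ or the phase of the clock. On each of the $O(1)$ intervals where $\mu(t)$ is constant, replacing the periodic summand by its average costs $O(\varepsilon)$. This proves (5) with

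$$
\Phi_j(t;\Sigma)=\sum_{t'=-I_j}^{t-1}\bar a_j(\mu(t')).
$$

Changing one argument by one adds, removes or changes at most one summand, which gives the Lipschitz bound.

The same computation for $w_j$ uses $\tilde a_j$ and the bounded sum of $\rho_j^3\alpha_j/w_j$. Since $\log w_j(A_j)=O_*(1)$, it gives (4). ∎

**Induction over rounds.** We prove that each round is on schedule and satisfies

$$
0.15\ell_0\le A_j\le0.35\ell_0,\qquad |B_j-(\ell_j-M/2)|\le M/4. \tag{7}
$$

Primes refer to the preceding round.

*First legs.* Equations (3)–(5) for the preceding round give

$$
S_j=\tfrac13(\ell_j-M/2)+O_*(\ell_0/M)+O(\varepsilon\ell_0).
$$

In round zero this holds by the definition of $U$. By Lemma A.2(2), $A_j$ satisfies the same estimate, and $u_j\le0.1$ until at least time $2.9A_j-O_*(1)$. In view of (2), no violation occurs before time $0.4\ell_0$, and the first part of (7) holds. Lemma A.3 therefore applies.

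*Second legs.* Let $k\ge1$. Equation (3) and the induction hypothesis give $S_j-S_j'=O(1)$. We also have $|I_j-I_j'|\le P$ and $|\ell_j-\ell_j'|\le3P$. Put $D=\max_i|A_i-A_i'|$. Subtracting the two instances of (4) gives

$$
A_j-A_j'=S_j-S_j'+O_*(1)+O(\varepsilon)(1+D).
$$

Thus $D=O(1)$. Using (3) again,

$$
3(A_j-A_j')=\ell_j-M/2-B_j'+O_*(1).
$$

Now subtract (5) for the preceding round, evaluated at $B_j'$, from (5) for the current round. The terms $B_j'$ cancel, leaving

$$
\log\rho_j(t)=t-(\ell_j-M/2)+O_*(1)+O(\varepsilon|t-\ell_j|)
\qquad(A_j\le t\le B_j). \tag{8}
$$

Because of this cancellation, the absolute constant does not grow from round to round. In round zero, (8) follows directly from (4), (5) and the definition of $U$, since $\ell_0=P$.

By (8), $B_j=\ell_j-M/2+O_*(1)$, and $\rho_j\le0.1$ for $A_j\le t\le\ell_j-M$. For large $M$, the gate $u_j$ is therefore at most $0.1$ at every earlier time with $\sigma=1$, and at least $0.6$ at time $\ell_j-1$. After its tick the module is reset, and $u_j=0$ for the rest of the round. No module can be the first to violate the schedule. This completes the induction.

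**The full state.** Equation (5) at time $B_j$ gives

$$
3A_j=\ell_j-I_j/P+O(1+\varepsilon\ell_0).
$$

This holds for both $f$ and $F$, so their modes differ at only $O(1+\varepsilon\ell_0)$ times in the round. Their periodic orbits $z_\mu$ are within $O(\varepsilon)$ of each other. By (6), the total state error in the round is $O(1+\varepsilon\ell_0)$. There are $O(\sqrt H)$ rounds meeting $[0,H]$, with total length $O(H)$. The bound on $R_H$ follows. ∎

### A.4 Proof of Theorem 3.2

We drop the module index. The admissible values of $\beta$ form a set of bounded diameter, so we may assume that $H$ is large.

**A correct signal forces correct ticks.** In the chirp system $o=1$. Consider any map within $\varepsilon_0$ of $F$ whose signal is correct to within $0.1$. At a time with $\sigma=1$, keeping the sign requires $h(2u)<1$, which implies $\tau=0$. Changing the sign requires $h(u/2)>0$, which implies $\tau=1$. By induction, the clock is correct, $\tau=1$ exactly at the ends of rounds, and $\tau=0$ at all other times.

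**A small risk forces two long legs.** Suppose $R_H\le10^{-4}$. Some round contained in $[H/4,H]$ has mean state error at most $2\cdot10^{-4}$. Its length $\ell$ is at least $c\sqrt H$, and the error exceeds $0.01$ at no more than two percent of its times.

The true orbit changes legs at time $\ell/3+O(1)$. We can therefore choose

$$
t_1\in[0.05\ell,0.1\ell],\qquad t_2\in[0.25\ell,0.3\ell],\qquad t_3\in[0.4\ell,0.45\ell]
$$

at which the model has $|v|,|w|\le0.02$, and $b$ is within $0.01$ of $0,0,1$ respectively.

Let $A$ be the first time after $t_1$ with $|w|>0.2$. From $A+2$ until the tick, $b$ is near one. Hence $t_2-1\le A<t_3$. Also $|v|\le0.1$ on $[t_1,\ell-2M]$, since otherwise $v$ would grow and cause an early tick.

Move the time origin to $A$, and fix $L=\lfloor c'\sqrt H\rfloor\le0.1\ell$. For $|t|\le L$, the updates of $s$ and $y$ under $F$ are locally constant. The other updates reduce to

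$$
\begin{aligned}
b^+&=1-(1-h(b))(1-h(w)),\\
v^+&=\big(\tfrac14+\tfrac74h(b)\big)v,\\
w^+&=(1-h(b))\phi(w)+h(b)(w/4+\operatorname{Im}v^3).
\end{aligned}
$$

Here $h(b_t)=0$ for $t\le0$, and $h(b_t)=1$ for $t\ge2$.

**One real number nearly determines $\beta$.** Take two such orbit segments, for biases $\beta$ and $\tilde\beta$, with the same clock value and sign of $y$ at time zero. Let $\Delta_t$ be their difference, and put

$$
\|\Delta\|=\max_{|t|\le L}0.9^{|t|}|\Delta_t|,\qquad
\Xi=|\Delta w_0|+0.9^L+\varepsilon_0\|\Delta\|.
$$

The $C^1$ assumption gives

$$
\Delta_{t+1}=F(x_t)-F(\tilde x_t)+(\beta-\tilde\beta)+O(\varepsilon_0|\Delta_t|).
$$

The $s$- and $y$-components have weighted norm $O(\Xi)$. So does the $w$-component on $t\le0$, as we see by solving its recursion, which has factor two, backwards from zero. The nominal $b$-updates can differ only at time zero, so the $b$-component is also $O(\Xi)$. Consequently,

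$$
\Delta v_{t+1}=m_t\Delta v_t+(\beta-\tilde\beta)+O(0.9^{-|t|}\Xi),
$$

where $m_t=1/4$ for $t\le0$, $m_1\in[1/4,2]$, and $m_t=2$ for $t\ge2$.

Solving forwards from $-L$ and backwards from $L$ gives

$$
\Delta v_0=c_-(\beta-\tilde\beta)+O(\Xi),\qquad
\Delta v_0=-c_+(\beta-\tilde\beta)+O(\Xi),
$$

with $c_-\ge1$ and $c_+>0$. Hence $|\beta-\tilde\beta|=O(\Xi)$. The same geometric sums bound the weighted norm of $\Delta v$ by $O(\Xi)$. The recursion for $\Delta w$ has factor $1/4$ for $t\ge2$, so its remaining part is also $O(\Xi)$.

Thus $\|\Delta\|=O(\Xi)$. For small $\varepsilon_0$ we can absorb the term $\varepsilon_0\|\Delta\|$, which yields

$$
|\beta-\tilde\beta|\le C\big(|\Delta w_0|+0.9^L\big).
$$

Divide the range of $w_0$ into $O(0.9^{-L})$ intervals of length $0.9^L$. For each interval, clock value and sign, the admissible biases lie in a disc of radius $O(0.9^L)$. Their total area is $O(0.9^L)$. ∎

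### A.5 Proofs of the Corollaries

Give $\Theta$ the $L^2$ inner product of the uniform distribution on $K$. Then $G$ acts orthogonally, and $\Pi$ is an orthogonal projection. All norms on $\Theta$ are equivalent. Let $E_i$ denote evaluation at $X_i$. The operators $T_i=E_i^*E_i$ are bounded and have mean $\mathrm{Id}$.

**Proof of Corollary 3.3.** Put $Z_i=J^{-1}\sum_jg_{ij}$, acting on $\Theta$. The normal equations are

$$
\Gamma(\hat f_G-F)=\frac1N\sum_iZ_iE_i^*\xi_i,\qquad
\Gamma=\frac1{NJ}\sum_{i,j}g_{ij}T_ig_{ij}^{-1}.
$$

Let $\Omega=\Pi+\sqrt J(\mathrm{Id}-\Pi)$. Since $\mathbb EZ_iZ_i^*=\Pi+(\mathrm{Id}-\Pi)/J$, the operator $\Omega Z_iT_iZ_i^*\Omega$ has mean $\mathrm{Id}$. Its second moment is bounded uniformly in $J$, because $\Omega Z_i=\Pi+\sqrt J(Z_i-\Pi)$ has bounded fourth moment.

By Chebyshev's inequality, outside an event of probability $C/N$, both $\Gamma$ and $N^{-1}\sum_i\Omega Z_iT_iZ_i^*\Omega$ have spectrum in $[1/2,2]$. Condition on such inputs and transformations. Then $\hat f_G-F$ is a centered Gaussian with covariance between $c(NJ)^{-1}\mathrm{Id}$ and $CN^{-1}\mathrm{Id}$.

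The upper bound gives $\|\hat f_G-F\|_{C^1}\le\varepsilon_0$ except with probability $C/N$. By the lower bound, the component of $\hat f_G$ in the plane of constant $v$-biases has density at most $CNJ$, conditionally on the orthogonal component. Integrate Theorem 3.2 against this density. ∎

**Proof of Corollary 3.4.** By Hoeffding's inequality, the empirical Gram operator on $\Pi\Theta$ is at least $\mathrm{Id}/2$ except with probability $Ce^{-cN}$. Conditionally on such inputs, $\hat f_E-F$ is a centered Gaussian with covariance at most $2\,\mathrm{Id}/N$. So with probability at least $1-\delta$,

$$
\|\hat f_E-F\|_{C^3}\le C\sqrt{\log(2/\delta)/N}\le\varepsilon_0.
$$

Apply Theorem 3.1. ∎

**Proof of Corollary 3.5.** For part 1, put $\Gamma=N^{-1}\sum_iT_i$ and $\Gamma_\Lambda=\Gamma+\Lambda(\mathrm{Id}-\Pi)$. Given the inputs, $\hat f_{AE}-F$ is a centered Gaussian with covariance $N^{-1}\Gamma_\Lambda^{-1}\Gamma\Gamma_\Lambda^{-1}$. When $\Gamma$ has spectrum in $[1/2,2]$, this covariance lies between $cN^{-1}(1+\Lambda)^{-2}\mathrm{Id}$ and $CN^{-1}\mathrm{Id}$. The proof of Corollary 3.3 now applies.

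For part 2, let $\chi:\mathbb C\to[0,1]$ be smooth and radial, equal to one for $|v|\le1/2$ and zero for $|v|\ge1$. Obtain $F'$ by adding $\gamma\chi(Nv)$ to the $w$-component of $F$, where $\gamma=c\eta N^{-3}$. For small $c$, both norm bounds hold and $F'$ is within $\varepsilon_0$ of $F$.

Each input has $|v|<1/N$ with probability $O(N^{-2})$. So with probability at least $1-C/N$, the two maps agree on all training inputs and their images under $G$.

Suppose the signal of $F'$ from $x\in U$ is within $0.1$ of that of $F$ through round $k$. By the first step of Section A.4, its ticks are correct. The angle $\alpha$ is positive and never increases, so $w$ stays positive.

After $\log N+O(1)$ steps of a first leg, $|v|\le1/(2N)$. Then $w\ge\gamma$, and $w$ at least doubles at each step until it exceeds $0.2$. The first leg thus lasts $O(\log(N/\eta))$ steps. The second leg restores $\rho=1$ within twice that number of steps plus $O(1)$, and a tick follows within $M$ steps.

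Hence $P(2k+1)\le C\log(N/\eta)$. The two signals must therefore differ by more than $0.1$ at some time $t\le C\log^2(N/\eta)$. Couple the inputs, the noise and the algorithm's randomness under $F$ and $F'$. Whenever the data coincide, the forecasts coincide, and they cannot be within $0.05$ of both signals. ∎
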